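# THE PRICE OF TUNING RIDGE REGRESSION WITH FEW MATRIX–VECTOR PRODUCTS AND KNOWN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast estimates of the generalized cross-validation function combine the eigenvalues of the information matrix with a few matrix–vector products. We determine how well any method of this kind can choose the ridge parameter, in exact arithmetic. The model has Gaussian errors and a full-rank $n\times p$ design, $n>p$, consisting of an intercept and $d=p-1\ge2$ centered covariates. A method knows all eigenvalues, performs $q$ adaptive products, and is judged by the worst-case ratio of its prediction risk to the larger of the oracle risk and the error variance. For known variance and $1\le q\le d-2$, the best ratio is at least $p/(q+1)$, and it is asymptotic to this value when $n(q+1)=o(p^2)$. For unknown variance and every $q<d$, the best ratio is exactly $p$, that of unpenalized least squares. At $q=d$ it falls to at most an absolute constant, provided $n\ge2p$. Both lower bounds persist when all correlations and the index of proximity are arbitrarily close to one.

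**Key words.** Ridge regression, Generalized cross-validation, Index of proximity, Matrix–vector complexity, Oracle inequality.

**AMS subject classifications.** 15A18, 62C20, 62J07, 68Q17.

## 1. Introduction.

Consider the linear regression model

$$y=X\beta+\sigma\epsilon,\qquad X=[\mathbf 1,Z]\in\mathbb R^{n\times p},\qquad \epsilon\sim\mathcal N(0,I_n),\quad \sigma>0. \tag{1.1}$$

The $d=p-1\ge2$ columns of $Z$ are centered, $X$ has rank $p$, and $n>p$. Ridge regression estimates the mean $\theta=X\beta$ by $A_\lambda y$, where $A_\lambda=X(X^TX+\lambda I_p)^{-1}X^T$. The parameter $\lambda$ is usually chosen by generalized cross-validation (GCV) [9] or by Mallows' criterion [13]. If $\sigma$ is known and computation is free, the risk of the best $\lambda$ can be attained up to a small remainder [3, 11].

Exact evaluation of these criteria has cubic cost, which has motivated estimates based on a few moments of $XX^T$ [4, 14]. Koukouvinos, Jbilou, Mitrouli and Turek [12] studied (1.1) with highly correlated covariates. They obtain the denominator of the GCV function from the eigenvalues of $X^TX$ and extrapolate the numerator from two matrix–vector products. They recommend this estimate for large $d$, on the ground that an index of proximity is then likely to be close to one.

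We ask how far this approach can be improved. We disclose every eigenvalue exactly and allow $q$ arbitrary adaptive products with $X$ or $X^T$. Let $F_q$ and $F_q^\circ$ be the smallest worst-case ratios of the risk to the larger of the oracle risk and $\sigma^2$, for known and unknown $\sigma$ respectively. We prove that

$$\sqrt{\frac p{q+1}}\ \le\ \sqrt{F_q}\ \le\ \sqrt{\frac p{q+1}}+C\sqrt{\frac np}\qquad(1\le q\le d-2), \tag{1.2}$$

$$F_q^\circ=p\quad(q<d),\qquad\qquad F_d^\circ\le C\quad(n\ge2p). \tag{1.3}$$

The lower bounds remain true for models whose correlations and index of proximity are as close to one as we wish. The upper bounds use only moments.

The closest statistical work known to us is that of Blanchard, Hoffmann and Reiß [5], who prove lower bounds for stopping rules that read the singular coefficients of $y$ in order. Our rules may instead use any products. In matrix–vector complexity, Sun, Woodruff, Yang and Zhang [15] hide a small perturbation behind a random matrix of rank $q$ to show that $q$ products cannot determine the rank. We borrow this idea. The new difficulty is that the singular values are disclosed, so the hiding matrix obeys exact nonlinear constraints that a rule may test.

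The existing tools for a prescribed spectrum do not give (1.2) or (1.3). Reductions to block Krylov methods [7, 8] need a dimension at least quadratic in $q$. The simulation argument in [6] allows the algorithm to see eigenbasis coordinates of its queries, and those of $y$ would determine the GCV function. We use a transversality argument that loses no products and works up to $q=d-1$.

Section 2 defines the rules and the models. Section 3 contains the result on hidden perturbations, from which Section 4 derives the lower bounds. Section 5 gives the upper bounds, and Section 6 discusses the consequences.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Orthogonality of matrices refers to the Frobenius inner product, with norm $\|\cdot\|_F$. The eigenvalues of $XX^T$ are $\mu_1\ge\dots\ge\mu_p>0=\mu_{p+1}=\dots=\mu_n$. We set $A_\infty=0$. The letter $C$ denotes absolute constants that may change from line to line.

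## 2. Tuning with a limited number of products.

The loss, the risk and the oracle risk are

$$\ell(\lambda)=\|A_\lambda y-\theta\|^2,\qquad R(\lambda)=\mathbb E\,\ell(\lambda),\qquad R^*=\min_{0\le\lambda\le\infty}R(\lambda).$$

**Definition 2.1.** A *$q$-product rule* receives $y$, the eigenvalues of $X^TX$ and an independent random seed. It selects $q$ vectors one after another, and after each selection obtains the product of that vector with $X$ or with $X^T$, as it chooses. It then returns $\hat\lambda\in[0,\infty]$. All its choices are everywhere defined Borel functions of the available information. The rule is *informed* if it also receives $\sigma$, and *blind* otherwise.

**Definition 2.2.** The *factor* of a rule on a class of models $(X,\beta,\sigma)$ is the supremum over the class of

$$\frac{\mathbb E\,\ell(\hat\lambda)}{\max\{R^*,\sigma^2\}}.$$

For given $n$ and $p$, the infimum of the factors of informed $q$-product rules on all models (1.1) is $F_q$. The corresponding infimum for blind rules is $F_q^\circ$.

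Since $R(0)=p\sigma^2$, ordinary least squares has factor at most $p$.

The moments $s_k=y^T(XX^T)^ky$, $0\le k\le q$, are the squared norms of $y$, $X^Ty$, $XX^Ty,\dots$, so they cost $q$ products. With $c_k=y^T(XX^T+\lambda I_n)^ky$, the index of proximity is $\rho=c_0c_2/c_1^2\ge1$. The GCV estimate of [12, (5.32)] is

$$\tilde V(\lambda)=\frac{(\rho c_0)^3}{c_1^2}\left(\frac{n-1}\lambda+\frac1{\operatorname{Tr}(Z^TZ)+\lambda}+\frac1{n+\lambda}\right)^{-2}.$$

Its minimization is a blind 2-product rule. Almost surely, $\tilde V$ is positive on $(0,\infty)$, has a positive limit at infinity, and tends to $0$ as $\lambda\to0$. Global minimization therefore returns ordinary least squares.

**Definition 2.3.** Let $0<\delta<1$. A model is *$\delta$-correlated* if any two columns of $Z$ have correlation at least $1-\delta$ and, with probability at least $1-\delta$, we have $\rho\le1+\delta$ for all $\lambda\ge0$.

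## 3. Perturbations that $q$ products cannot detect.

Fix integers $1\le q<d\le N$ and numbers $\tau_1>\dots>\tau_q>\tau_0=0$. Let $\mathcal O\subset\mathbb R^{N\times d}$ be the compact manifold of matrices with a singular value decomposition $Y=\sum_{i=1}^q\tau_iu_iv_i^T$. For such $Y$ put

$$\mathcal U_0=\ker Y^T,\qquad\mathcal V_0=\ker Y,\qquad\mathcal U_i=\mathbb Ru_i,\qquad\mathcal V_i=\mathbb Rv_i\quad(1\le i\le q).$$

For $J\subset\{0,\dots,q\}$, let $\mathcal U_J$ and $\mathcal V_J$ be the sums of these spaces over $J$. We write $P_J$ for the orthogonal projector onto either sum. It depends smoothly on $Y$.

The tangent vectors to $\mathcal O$ at $Y$ are $S_1Y+YS_2$ with $S_1,S_2$ skew-symmetric. Hence $H$ is normal to $\mathcal O$ exactly when $HY^T$ and $Y^TH$ are symmetric. As the $\tau_i$ are distinct, this means that $H$ is *block diagonal*, that is, $H\mathcal V_i\subset\mathcal U_i$ for $0\le i\le q$.

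A *strategy* is a deterministic adaptive Borel choice of $q$ queries. A right query $w$ returns $Yw$, and a left query $a$ returns $Y^Ta$. By orthogonalizing queries and replacing redundant ones, we may assume that those on each side are orthonormal. The query sequences $\alpha$ of a given length $j\le q$ then form a compact manifold with finitely many components.

Let $\mathcal L_i$ and $\mathcal R_i$ be the spans of the left and right queries among the first $i$, so that $\dim\mathcal L_i+\dim\mathcal R_i=i$. Write $\mathcal L=\mathcal L_j$ and $\mathcal R=\mathcal R_j$. Knowing the answers is equivalent to knowing $\Pi_\alpha Y$, where $\Pi_\alpha$ is the orthogonal projector onto

$$T_\alpha=\{H:\ a^THw=0\ \text{ for all } a\perp\mathcal L,\ w\perp\mathcal R\}.$$

We call $(\alpha,\Pi_\alpha Y)$ the *transcript*.

**Definition 3.1.** A pair $(\alpha,Y)$ of length $j$ is *good* if $P_J$ is injective on $\mathcal L_i$ and on $\mathcal R_i$ whenever $|J|=i\le j$.

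Good pairs form an open set, and every pair of length $0$ is good.

**Lemma 3.2.** *Let $(\alpha,Y)$ be good of length $j\le q$, and let $|J|>j$. Suppose that $H$ is block diagonal and $a^THw=0$ for all $a\in\mathcal U_J\cap\mathcal L^\perp$ and $w\in\mathcal V_J\cap\mathcal R^\perp$. Then the blocks of $H$ indexed by $J$ vanish. In particular, $\Pi_\alpha:\mathcal O\to T_\alpha$ is a submersion at $Y$.*

*Proof.* Let $I\subset J$ index the nonzero blocks, put $K=J\setminus I$, and suppose $I\ne\emptyset$. The orthogonal complement of $P_I(\mathcal U_J\cap\mathcal L^\perp)$ in $\mathcal U_I$ is $\mathcal U_I\cap P_J\mathcal L$. Its dimension is $\dim P_J\mathcal L-\dim P_K\mathcal L$. The same holds on the right side.

If a bilinear form vanishes on a product of two subspaces, its rank is at most the sum of their codimensions. Applying this to $H$ on $\mathcal U_I\times\mathcal V_I$ gives

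$$|I|\le j-\dim P_K\mathcal L-\dim P_K\mathcal R\le j-\min\{j,|K|\}.$$

The second inequality uses goodness with $i=\min\{j,|K|\}$. This contradicts $|I|\ge1$ and $|I|+|K|>j$.

Taking $J=\{0,\dots,q\}$ shows that $T_\alpha$ contains no nonzero normal vector, which is the last assertion. $\square$

The next lemma says that no choice of the following query can destroy goodness with positive probability. It is essential that it holds on every fibre, since the query may depend on the fibre.

**Lemma 3.3.** *Let $\alpha$ have length $j<q$, let $\alpha'$ extend it by one query, and let $W\in T_\alpha$. In the manifold*

$$\mathcal F=\{Y\in\mathcal O:\ (\alpha,Y)\text{ is good},\ \Pi_\alpha Y=W\},$$

*the points at which $(\alpha',Y)$ is not good form a null set.*

*Proof.* We treat a right query $v$; a left query is handled by transposition. Fix $J$ with $|J|=j+1$. On $\mathcal F$, the projector $P_J$ is injective on $\mathcal L$ and on $\mathcal R$. Call $Y\in\mathcal F$ *bad* if $P_J$ is not injective on $\mathcal R+\mathbb Rv$.

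If $J=\{0\}$, then $\mathcal F=\mathcal O$, and $Y$ is bad when its row space contains $v$. This is a null event because $q<d$. Assume from now on that $J\ne\{0\}$. It suffices to show that, near each bad point, the bad points lie in a hypersurface of $\mathcal F$.

Let $Y$ be bad, and choose $x\in(\mathcal R+\mathbb Rv)\setminus\mathcal R$ with $P_Jx=0$. For $Y'$ near $Y$, let $\varphi(Y')$ be the component of $P_J(Y')x$ orthogonal to $P_J(Y')\mathcal R$. This smooth function vanishes at bad points. For $w\in\mathcal V_J\cap\mathcal R^\perp$, the derivative of $w^T\varphi$ at $Y$ in a tangent direction $\dot Y$ is $w^T\dot P_Jx$.

Write $w=\sum_{i\in J}w_i$ with $w_i\in\mathcal V_i$. For $i\in J$, let $x_i\perp\mathcal V_J$ solve $(\tau_i^2I_d-Y^TY)x_i=x$. Differentiate $Y^TYP_J=P_JY^TY$ and multiply by $w_i^T$ on the left and $x_i$ on the right. This gives $w_i^T\dot P_Jx=w_i^T(\dot Y^TY+Y^T\dot Y)x_i$. Thus

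$$w^T\dot P_Jx=\langle G_w,\dot Y\rangle,\qquad G_w=\sum_{i\in J}\bigl(Yx_iw_i^T+Yw_ix_i^T\bigr).$$

Suppose, for a contradiction, that for every such $w$ this derivative vanishes on the tangent space of $\mathcal F$. Then for each $w$ there is a block diagonal $H_w$ with $G_w+H_w\in T_\alpha$.

Take $a\in\mathcal U_J\cap\mathcal L^\perp$ and $w'\in\mathcal V_J\cap\mathcal R^\perp$. Since $Yx_i\perp\mathcal U_J$ and $x_i\perp\mathcal V_J$, we have $a^TG_ww'=0$, and hence $a^TH_ww'=0$. By Lemma 3.2, the blocks of $H_w$ indexed by $J$ vanish, so $H_w^Ta=0$. Consequently,

$$\sum_{i\in J}(a^TYw_i)\,x_i=(G_w+H_w)^Ta\in\mathcal R.$$

This vector is annihilated by $P_J$, so it is zero.

Choose $k\notin J$ such that $x$ has a nonzero component in $\mathcal V_k$. Projection onto $\mathcal V_k$ yields

$$a^T\Bigl(\sum_{i\in J}\frac{YP_{\{i\}}}{\tau_i^2-\tau_k^2}\Bigr)w=0$$

for all $a$ and $w$ as above. The matrix in parentheses is block diagonal, and it has a nonzero block in $J$ because $J\neq\{0\}$. This contradicts Lemma 3.2. Hence some $w^T\varphi$ has nonzero differential on $\mathcal F$ at $Y$, as required. $\square$

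**Theorem 3.4.** *Let $\nu$ be a probability measure with a continuous density on an open set $\Omega\subset\mathcal O$. Let $\Psi_t(Y)\in\mathbb R^{N\times d}$ be smooth in $(t,Y)\in\mathbb R^m\times\Omega$, with $\Psi_0(Y)=Y$. Denote by $Q_t$ the law of the transcript when a strategy with $q$ queries is applied to $\Psi_t(Y)$, $Y\sim\nu$. Then $Q_t\to Q_0$ in total variation as $t\to0$, uniformly over all strategies.*

*Proof. Step 1: an integration formula.* Call $(\alpha,Y)$ *$t$-regular* if $\Pi_\alpha\Psi_t:\Omega\to T_\alpha$ is a submersion at $Y$. Good pairs are $0$-regular by Lemma 3.2. On the $t$-regular part of the fibre over $W$, let $\nu^t_{\alpha,W}$ be the coarea measure. This is surface measure multiplied by the density of $\nu$ and divided by the normal Jacobian.

We use two standard properties. Both follow by a partition of unity, taking the components of the submersion as local coordinates.

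(i) If $\alpha'$ extends $\alpha$, then on the set where $(\alpha',Y)$ is $t$-regular we have $\nu^t_{\alpha,W}=\int\nu^t_{\alpha',W+W'}\,dW'$. Here $W'$ ranges over the orthogonal complement of $T_\alpha$ in $T_{\alpha'}$.

(ii) Let $\chi(\alpha,Y)$ be continuous, with compact support consisting of $0$-regular pairs. For small $t$, this support is $t$-regular and $\int\chi\,d\nu^t_{\alpha,W}$ is continuous in $(t,\alpha,W)$. Joint continuity persists if $\chi$ is multiplied by a continuous function of $Y$ and further parameters.

For small $t$, the integrals in (ii) vanish unless $\|W\|_F\le b$, where $b=1+(\sum\tau_i^2)^{1/2}$.

Given a strategy, define a measure $\kappa_j$ on transcripts of length $j$ by feeding it fictitious answers, with Lebesgue measure on each successive increment $W'$. This measure does not depend on $t$. The increments are mutually orthogonal and lie in spaces of dimension at most $N$. Hence, for every strategy,

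$$\kappa_j\{\|W\|_F\le b\}\le(1+2b)^{Nq}. \tag{3.4}$$

Let $\alpha$ be the first $j$ queries made on $\Psi_t(Y)$. For every Borel function $h\ge0$ that vanishes off the $t$-regular pairs,

$$\mathbb E\,h(\alpha,Y)=\iint h(\alpha,Y)\,\nu^t_{\alpha,W}(dY)\,\kappa_j(d\alpha,dW). \tag{3.5}$$

Indeed, this is trivial for $j=0$. The next query is constant on each fibre, so (i) carries the formula from $j$ to $j+1$.

*Step 2: uniform goodness at $t=0$.* We claim that for all $j\le q$ and $\eta>0$ there is a compact set $\mathcal K_j$ of good pairs, with $Y\in\Omega$, such that $\mathbb P((\alpha,Y)\in\mathcal K_j)\ge1-\eta$ for every strategy. For $j=0$ this is inner regularity of $\nu$.

Suppose that $j<q$ and that $\mathcal K_j$ has been found for $\eta/2$. Choose a continuous cutoff $0\le\chi\le1$, equal to $1$ on $\mathcal K_j$ and compactly supported in the good pairs with $Y\in\Omega$. For $\alpha'$ of length $j+1$, let $\Delta(\alpha',Y)$ be the minimum of $\|P_Jx\|$ over $|J|=j+1$ and unit vectors $x$ in $\mathcal L_{j+1}$ or $\mathcal R_{j+1}$. With $\alpha$ the initial part of $\alpha'$, put

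$$\Phi_k(\alpha',W)=\int\chi(\alpha,Y)\,\bigl(1-k\Delta(\alpha',Y)\bigr)_+\,\nu^0_{\alpha,W}(dY).$$

These functions are continuous on the compact set where $\|W\|_F\le b$. By Lemma 3.3 they decrease to $0$ at every point as $k\to\infty$. By Dini's theorem the convergence is uniform.

By (3.4) and (3.5), the probability that $(\alpha,Y)\in\mathcal K_j$ and $\Delta<1/(2k)$ is at most $2(1+2b)^{Nq}\max\Phi_k$. For large $k$ this is below $\eta/2$. The conditions $(\alpha,Y)\in\mathcal K_j$ and $\Delta\ge1/(2k)$ then define $\mathcal K_{j+1}$.

*Step 3: comparison.* Take a cutoff $\chi$ for $\mathcal K_q$ and put $g_t(\alpha,W)=\int\chi\,d\nu^t_{\alpha,W}$. By (3.5), $Q_t\ge g_t\kappa_q$ for small $t$, and $\int g_0\,d\kappa_q\ge1-\eta$. Both $Q_t$ and $Q_0$ dominate $\min\{g_t,g_0\}\kappa_q$. Their total variation distance is therefore at most

$$\eta+(1+2b)^{Nq}\max|g_t-g_0|.$$

The last term does not depend on the strategy, and it tends to $0$ by (ii). $\square$

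## 4. Lower bounds for correlated models with intercept.

We identify $\mathbf 1^\perp\subset\mathbb R^n$ with $\mathbb R^N$, where $N=n-1$. A product with $X$ or $X^T$ can be simulated by one product with $Z$ or $Z^T$. The vector $\mathbf 1$ is an eigenvector of $XX^T$ with eigenvalue $n$.

**Lemma 4.1.** *Let $u_1$ be a leading unit eigenvector of $XX^T$.*

(a) *For all $\lambda\ge0$ we have $\rho\le\|y\|^2/(u_1^Ty)^2$.*

(b) *Let $Z$ be a positive multiple of $u_1v_1^T+E$, where $E^Tu_1=0$ and all entries of $v_1$ exceed $1/(2\sqrt d)$. Then each column of $Z$ makes an angle of at most $2\sqrt d\,\|E\|$ with $u_1$.*

(c) *Let $\mu_p=n$, let $\eta>0$, and let $u$ be a unit eigenvector of $XX^T$ with eigenvalue $n$. Then*

$$\sqrt{\ell(\lambda)}\ge\frac{\sigma\|A_0\epsilon\|}{1+\eta}-\|(I_n-A_{\eta n})\theta\|\qquad\text{for }\lambda\le\eta n, \tag{4.6}$$

$$\sqrt{\ell(\lambda)}\ge\frac\eta{1+\eta}\,|u^T\theta|-\sigma|u^T\epsilon|\qquad\text{for }\lambda>\eta n. \tag{4.7}$$

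*Proof.* Part (a) follows from $c_2\le(\mu_1+\lambda)c_1$ and $c_1\ge(\mu_1+\lambda)(u_1^Ty)^2$. In (b), the angle is acute and its tangent is at most $2\sqrt d\,\|E\|$. For (c), write $A_\lambda y-\theta=\sigma A_\lambda\epsilon-(I_n-A_\lambda)\theta$. Apply the triangle inequality to this vector for (4.6), and to its component along $u$ for (4.7). $\square$

In the following two proofs, $\eta>0$ is fixed and $\mathcal S$ is the event $\hat\lambda\le\eta n$. Since $\|A_0\epsilon\|^2\sim\chi^2_p$, the Cauchy–Schwarz inequality gives

$$\mathbb E\bigl[\|A_0\epsilon\|^2\,1_{\mathcal S}\bigr]\ge p-(p+1)\sqrt{\mathbb P(\mathcal S^c)}. \tag{4.8}$$

**Theorem 4.2.** *Let $1\le q\le d-2$ and $0<\delta<1$. Every informed $q$-product rule has factor at least $p/(q+1)$ on the $\delta$-correlated models with $\sigma=1$.*

*Proof.* Suppose that the factor is $F<\infty$. We construct two random designs with the same eigenvalues and the same response.

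Fix a unit vector $f\perp\mathbf 1$. Take $\tau_1=1$ and, if $q\ge2$, take $\tau_2$ small in terms of $\delta$ and $d$. Choose $\gamma>0$ and a nonempty open set $\Omega\subset\mathcal O$ on which

$$\text{all entries of }v_1\text{ exceed }\frac1{2\sqrt d},\qquad(u_1^Tf)^2>\frac1{1+\delta/2},\qquad\|P_{\{0\}}f\|>\gamma.$$

After shrinking $\Omega$, there are smooth orthonormal systems $u_{q+1},\dots,u_d$ in $\mathcal U_0$ and $v_{q+1},\dots,v_d$ in $\mathcal V_0$ such that $u_{q+1}$ is the normalization of $P_{\{0\}}f$. Draw $Y$ from a continuous density on $\Omega$, independently of $\epsilon$. For large $M$, put

$$Z^{(0)}=M^3Y+M^2u_{q+1}v_{q+1}^T+\sqrt n\sum_{i=q+2}^du_iv_i^T.$$

Define $Z^{(1)}$ by exchanging the coefficients of $u_{q+1}v_{q+1}^T$ and $u_{q+2}v_{q+2}^T$.

Experiment $k\in\{0,1\}$, with law $\mathbb P_k$, has design $[\mathbf 1,Z^{(k)}]$ and mean $\theta=Mf$. This mean lies in the span of $u_1,\dots,u_{q+1}$, and so in the range of both designs. By Lemma 4.1, all these models are $\delta$-correlated once $M$ is large.

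In Experiment 1, the vector $u_{q+1}$ has eigenvalue $n$, and the expected loss is at most $Fp$. Hence (4.7) gives

$$\frac\eta{1+\eta}\,M\gamma\;\mathbb P_1(\mathcal S^c)\le\sqrt{Fp}+1.$$

Thus $\mathbb P_1(\mathcal S)\to1$ as $M\to\infty$.

The response $y=Mf+\epsilon$ and the eigenvalues are the same in both experiments, and they are independent of $Y$. Given $y$ and the seed, the rule therefore follows the same strategy in both. Each matrix $M^{-3}Z^{(k)}$ has the form $Y+\sum_{i>q}t_iu_iv_i^T$ with $t\to0$. Theorem 3.4, being uniform over strategies, shows that $\mathbb P_0(\mathcal S)\to1$ as well.

In Experiment 0 we have $\|(I_n-A_{\eta n})\theta\|\le\eta nM^{-3}$. By (4.6) and (4.8), the expected loss has lower limit at least $p/(1+\eta)^2$. On the other hand, for every $Y$,

$$R^*\le R(M^2)\le M^{-2}+(q+1)+pn^2M^{-4}.$$

Hence $F(q+1)\ge p/(1+\eta)^2$, and $\eta$ was arbitrary. $\square$

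**Theorem 4.3.** *Let $q<d$ and $0<\delta<1$. Every blind $q$-product rule has factor at least $p$ on the $\delta$-correlated models. Consequently, $F_q^\circ=p$.*

*Proof.* We may assume that $q=d-1$ and that the factor is $F<\infty$. Fix a large $M$. Take $\tau_1=1$ and, if $q\ge2$, take $\tau_2\le M^{-2}$. Choose a nonempty open set $\Omega\subset\mathcal O$ on which the entries of $v_1$ exceed $1/(2\sqrt d)$ and on which there are smooth unit vectors $u\in\mathcal U_0$ and $v\in\mathcal V_0$.

Draw $Y$ from a continuous density on $\Omega$. Put $f=Mu_1+e$, with an independent $e\sim\mathcal N(0,I_n)$. Let $u_f$ be the normalized projection of $f$ onto $\mathcal U_0$, which is defined almost surely. For $\Gamma\to\infty$, consider the following experiments, where $e'$ is another independent standard Gaussian vector.

| Experiment | $Z$ | $\theta$ | $\sigma$ | $y$ |
|---|---|---|---|---|
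| 0 | $\Gamma Y+\sqrt n\,uv^T$ | $Mu_1$ | $1$ | $f$ |
| 1 | $\Gamma Y+\sqrt n\,u_fv^T$ | $f$ | $1/\Gamma$ | $f+e'/\Gamma$ |

Given $Y$ in Experiment 0, or $(Y,e)$ in Experiment 1, these are models (1.1) with the same eigenvalues. Let $\mathcal A$ be the event $\|e\|\le\sqrt M$. By Lemma 4.1, for large $M$ and then large $\Gamma$, the models of Experiment 0 are $\delta$-correlated, and so are those of Experiment 1 on $\mathcal A$.

We first show that

$$\mathbb P_0(\mathcal S)-\mathbb P_1(\mathcal S)\to0\qquad\text{as }\Gamma\to\infty. \tag{4.9}$$

Condition on $f$, $e'$ and the seed. The conditional law of $Y$ has a continuous density that does not depend on $\Gamma$. For almost every $f$, it is carried by the open set on which $u_f$ is defined and smooth. By Theorem 3.4 and dominated convergence, answering the queries with $\Gamma Y$ in place of $Z$ changes the probability of $\mathcal S$ by $o(1)$ in either experiment. After this replacement, the experiments differ only in the law of $y$ given $Y$. These laws are $\mathcal N(Mu_1,I_n)$ and $\mathcal N(Mu_1,(1+\Gamma^{-2})I_n)$, whose total variation distance tends to $0$. This proves (4.9).

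In Experiment 1, $\mathbb E[\ell(\hat\lambda)1_{\mathcal A}]\le Fp/\Gamma^2\to0$. Apply (4.7) with the eigenvector $\mathbf 1/\sqrt n$. Since $\mathbf 1^T\theta=\mathbf 1^Te$ is almost surely nonzero and does not depend on $\Gamma$, we get $\mathbb P_1(\mathcal S^c\cap\mathcal A)\to0$. By (4.9), $\limsup\mathbb P_0(\mathcal S^c)\le\mathbb P(\mathcal A^c)$.

In Experiment 0, $\|(I_n-A_{\eta n})\theta\|\to0$. For large $\Gamma$ we have $\mu_1=\Gamma^2$ and $\mu_2\le\Gamma^2M^{-4}$, so $R^*\le R(\Gamma^2M^{-2})\le1+pM^{-2}$. Now (4.6) and (4.8) give

$$F\,(1+pM^{-2})\ge\frac{p-(p+1)\sqrt{\mathbb P(\mathcal A^c)}}{(1+\eta)^2}.$$

Letting $M\to\infty$ and $\eta\to0$ yields $F\ge p$. The rule $\hat\lambda=0$ attains this bound. $\square$

## 5. Moment rules that match the lower bounds.

### 5.1. Estimation of the residual.

Put $h_\lambda(t)=\lambda^2/(t+\lambda)^2$ for $t>0$ and $h_\lambda(0)=1$, with $h_\infty=1$. The numerator of the GCV function is $\|(I_n-A_\lambda)y\|^2=y^Th_\lambda(XX^T)y$. For $t>0$ and finite $\lambda$,

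$$h_\lambda(t)=1-t\phi_\lambda(t),\qquad\phi_\lambda(t)=\frac1{t+\lambda}+\frac\lambda{(t+\lambda)^2}.$$

Let $\psi_\lambda$ be the polynomial of degree less than $q$ that interpolates $\phi_\lambda$ at $\mu_1,\dots,\mu_q$, in the Hermite sense at repeated nodes. Set $\pi_\lambda(t)=1-t\psi_\lambda(t)$. Then $y^T\pi_\lambda(XX^T)y$ is a known linear combination of $s_0,\dots,s_q$. Spending one degree on each large eigenvalue is a familiar device in the analysis of conjugate gradients [1].

**Lemma 5.1.** *For $1\le q\le d$ and $0\le\lambda<\infty$, we have $h_\lambda(\mu_i)\le\pi_\lambda(\mu_i)\le1$ for all $i$. The first inequality is an equality for $i\le q$.*

*Proof.* The claim is clear at $0$ and at the nodes. Let $0<t\le\mu_q$. A divided difference of $\phi_\lambda$ of order $k$ has sign $(-1)^k$, and $(-1)^k\prod_{i\le k}(t-\mu_i)\ge0$ for $k\le q$. Thus all terms of Newton's interpolation formula, including the remainder, are nonnegative. Hence $0\le\psi_\lambda(t)\le\phi_\lambda(t)$. $\square$

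### 5.2. Known variance.

The function $\operatorname{Tr}A_\lambda^2$ decreases continuously from $p$ to $0$. For integers $0\le k\le\log_2p$, define $\lambda_k$ by $\operatorname{Tr}A_{\lambda_k}^2=D_k$, where $D_k=2^{-k}p$. Write $\pi_k=\pi_{\lambda_k}$, and let $\hat k$ minimize the following variant of Mallows' criterion:

$$\hat R_k=y^T\pi_k(XX^T)y-\sigma^2\operatorname{Tr}\pi_k(XX^T)+\sigma^2D_k.$$

The rule returns

$$\hat\lambda=\begin{cases}\lambda_{\hat k}&\text{if }\hat R_{\hat k}\le p\sigma^2/4,\\ 0&\text{otherwise.}\end{cases} \tag{5.10}$$

**Theorem 5.2.** *For $1\le q\le d$, formula (5.10) defines an informed $q$-product rule whose factor on all models (1.1) is at most $\bigl(\sqrt{p/(q+1)}+C\sqrt{n/p}\,\bigr)^2$.*

*Proof.* By scaling, let $\sigma=1$. Use coordinates in an eigenbasis of $XX^T$, and put

$$\bar R_k=\mathbb E\hat R_k=\sum_i\pi_k(\mu_i)\theta_i^2+D_k,\qquad\bar R=\min_k\bar R_k.$$

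By Lemma 5.1, $\bar R_k\ge R(\lambda_k)\ge D_k$.

*Step 1: fluctuations.* We have $\hat R_k=\bar R_k+\zeta+\xi_k$, where $\zeta=\|\epsilon\|^2-n$ and

$$\xi_k=2\sum_i\pi_k(\mu_i)\theta_i\epsilon_i-\sum_i\bigl(1-\pi_k(\mu_i)\bigr)(\epsilon_i^2-1).$$

Lemma 5.1 gives $0\le1-\pi_k(\mu_i)\le2\mu_i/(\mu_i+\lambda_k)$ for $i\le p$, and $\pi_k(0)=1$. Hence $\operatorname{Var}\xi_k\le8\bar R_k$. Expanding the loss in the same way gives $\operatorname{Var}\ell(\lambda_k)\le4\bar R_k$.

A centered polynomial $\xi$ of degree at most two in Gaussian variables satisfies $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$, by hypercontractivity [10, Chapter 5]. Also, $(|\xi|-s)_+\le\xi^4/s^3$ for $s>0$. Therefore

$$\omega=\max_k\max\bigl\{|\xi_k|-\tfrac12\bar R_k,\ \ell(\lambda_k)-2\bar R_k,\ 0\bigr\}$$

satisfies $\mathbb E\omega\le C\sum_k1/D_k\le C$. By the definitions of $\omega$ and $\hat k$,

$$\ell(\lambda_{\hat k})\le2\bar R_{\hat k}+\omega\le4(\hat R_{\hat k}-\zeta)+5\omega\le6\bar R+9\omega. \tag{5.11}$$

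*Step 2: two bounds on the risk.* In the first case of (5.10), the loss is at most $p+4|\zeta|+5\omega$, by (5.11). In the second case it is $\ell(0)\sim\chi^2_p$. Thus

$$\mathbb E\,\ell(\hat\lambda)\le p+\mathbb E|\ell(0)-p|+4\mathbb E|\zeta|+5\mathbb E\omega\le p+C\sqrt n. \tag{5.12}$$

Let $\mathcal T$ be the event that the second case occurs. Since $\mathbb E(\ell(0)-2p)_+\le C$, inequality (5.11) also gives $\mathbb E\,\ell(\hat\lambda)\le6\bar R+2p\,\mathbb P(\mathcal T)+C$.

If $\bar R>p/8$, then $2p\le16\bar R$. Otherwise, take $k$ with $\bar R_k=\bar R$. On $\mathcal T$ we have $\hat R_k-\bar R_k>p/8$, while $\operatorname{Var}\hat R_k\le4\bar R+2n\le3n$. Chebyshev's inequality gives $\mathbb P(\mathcal T)\le Cn/p^2$. In both cases,

$$\mathbb E\,\ell(\hat\lambda)\le C(\bar R+n/p). \tag{5.13}$$

*Step 3: comparison with the oracle.* Let $\lambda^*$ minimize $R$, and put

$$r=\max\{R^*,1\},\qquad x=\sqrt{r/(q+1)},\qquad F=\mathbb E\,\ell(\hat\lambda)/r.$$

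By (5.12),

$$x\sqrt F\le\sqrt{\frac{p+C\sqrt n}{q+1}}\le\sqrt{\frac p{q+1}}+C\sqrt{\frac np}. \tag{5.14}$$

This proves the theorem if $x\ge1$.

Let $x<1$. Since $\operatorname{Tr}A_{\lambda^*}^2\le r$, we have $\mu_{q+1}/(\mu_{q+1}+\lambda^*)\le x$. Hence $h_{\lambda^*}(\mu_i)\ge(1-x)^2$ for $i>q$. The largest grid point $\lambda_k\le\lambda^*$ has $D_k\le2r$. By Lemma 5.1 and the monotonicity of $h_\lambda$ in $\lambda$,

$$\bar R\le\sum_{i\le q}h_{\lambda^*}(\mu_i)\theta_i^2+\sum_{i>q}\theta_i^2+2r\le\frac{3r}{(1-x)^2}.$$

Now (5.13) gives $(1-x)\sqrt F\le C\sqrt{n/p}$. Adding this to (5.14) completes the proof. $\square$

### 5.3. Unknown variance.

**Theorem 5.3.** *The response, the eigenvalues and $d$ products determine the GCV function exactly. If $n\ge2p$, then $F_d^\circ\le C$.*

*Proof.* Subtracting $n^{k-1}(\mathbf 1^Ty)^2$ from $s_k$, $0\le k\le d$, gives the moments of $ZZ^T$ with respect to the centered response. This matrix has at most $d+1$ distinct eigenvalues, all of them known. A Vandermonde system therefore yields the squared norm of the projection onto each eigenspace. These determine $\|(I_n-A_\lambda)y\|^2$ for every $\lambda$, and hence both the GCV function and $\hat\sigma^2=\|(I_n-A_0)y\|^2/(n-p)$.

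Return the grid point $\lambda_{\hat k}$ that minimizes $\|(I_n-A_{\lambda_k})y\|^2+2\hat\sigma^2\operatorname{Tr}A_{\lambda_k}$. By scaling, we may analyze this rule with $\sigma=1$. Repeat Step 1 of the preceding proof with $h_{\lambda_k}$ in place of $\pi_k$, so that $\bar R_k=R(\lambda_k)$. The present criterion equals

$$\hat R_k+n+2(\hat\sigma^2-1)\operatorname{Tr}A_{\lambda_k}.$$

The last term is a centered quadratic polynomial in $\epsilon$. Since $(\operatorname{Tr}A_{\lambda_k})^2\le pD_k$, its variance is at most $8pD_k/(n-p)\le8D_k$. It can thus be included in $\xi_k$, and (5.11) gives $\mathbb E\,\ell(\lambda_{\hat k})\le6\bar R+C$. The grid point used in Step 3 shows that $\bar R\le3\max\{R^*,1\}$. $\square$

Theorems 4.2 and 5.2 prove (1.2), and Theorems 4.3 and 5.3 prove (1.3).

## 6. Conclusions.

We have determined the worst-case cost of choosing the ridge parameter from eigenvalues and a limited number of products. The results lead to the following observations.

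- With the two products used in [12], no formula for the numerator guarantees a better factor than unpenalized least squares when the variance is unknown. With known variance and $n=o(p^2)$, the best factor is asymptotic to $(d+1)/3$.
- High correlation and an index of proximity close to one do not improve these guarantees, since the lower bounds hold for every $\delta\in(0,1)$.
- For known variance and $n(q+1)=o(p^2)$, the moments $s_0,\dots,s_q$ are an asymptotically optimal use of $q\ge1$ products. Random probes, block methods and adaptivity cannot improve the leading constant.
- For unknown variance and $n\ge2p$, the first $d-1$ products bring no worst-case gain, and the next one reduces the factor from $p$ to at most a constant. This resembles Bakushinskii's veto on rules that ignore the noise level [2], but here the obstruction is purely computational.

These statements concern the worst case over $X$ and $\beta$, with exact arithmetic and with access to $X$ only through products and eigenvalues. They do not address averages over a uniformly distributed direction of $\beta$, as considered in [12]. The hard designs are very ill-conditioned, and our compactness argument gives no explicit bound on their condition numbers. The exact asymptotics of $F_q$ when $n(q+1)$ is not $o(p^2)$ remain open.
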